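# Projections and Lipschitzian Selections in Weighted Uniform Approximation under Local Constraints

Claude

*Autonomous unpublished manuscript*

Near-best approximation in a weighted uniform norm is studied for sets defined by local constraints with no sign condition. A pointwise closed space of functions on a totally ordered set, of local dimension at most $n$, is shown to be the range of a projection of norm at most $2n$. No bound smaller than $n$ is possible. For each $\varepsilon>0$, such a space admits a selection of $(1+\varepsilon)$-best approximations whose Lipschitz constant depends only on $n$ and $\varepsilon$. Neither bound involves the weight, the number of points, or the conditioning of a basis. For systems with one linear equation at each vertex of a finite graph, uniform bounds of this kind hold exactly when the pathwidth is bounded. For closed convex sets on $N$ points, defined by constraints on $m+1$ consecutive values, a Lipschitz constant of order $(m\log 2N)^{3/2}/\varepsilon$ is obtained for $0<\varepsilon\le1$.

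## 1. INTRODUCTION

A selection assigns to each function $f$ one best, or nearly best, approximation from a given set $K$. One wants it to be Lipschitzian, with a constant that does not grow with the size of the problem. Ubhaya [20] constructed such selections in the uniform norm for cones defined by inequalities that bound a value $f(s)$ above by nonnegative combinations of other values. These cones are closed under pointwise suprema, and the selection is the maximal best approximation. That method is unavailable for splines, for solutions of general difference equations, and for convexity of order three or more. In this article we show that, for linear constraints and near-best approximation, the sign condition can be replaced by locality along a line. For convex constraints we obtain the same conclusion with a polylogarithmic loss.

Let $S$ be a set, let $0<w(s)<\infty$ on $S$, and let $B$ be the space of real functions with $\|f\|=\sup_s w(s)|f(s)|<\infty$. Write $d(f,K)$ for the distance from $f$ to $K\subset B$. An *$\varepsilon$-selection* is a map $T:B\to K$ such that
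$$\|f-Tf\|\le(1+\varepsilon)\,d(f,K),\qquad f\in B.$$
For a subspace $E$, let $\lambda(E)$ be the infimum of the norms of the linear projections of $B$ onto $E$. By a theorem of Lindenstrauss [2, Chap. 7], if $S$ is finite, every retraction of $B$ onto $E$ has Lipschitz constant at least $\lambda(E)$. In particular, this holds for every $\varepsilon$-selection.

Suppose that $S$ is totally ordered. Let $E_s^-$ consist of the members of $E$ vanishing at all $t\ge s$, and let $E_s^+$ consist of those vanishing at all $t\le s$. The *local dimension* of $E$ is
$$\ell(E)=\sup_{s\in S}\ \dim E/(E_s^-+E_s^+).\tag{1.1}$$
For example, $\ell(E)\le n$ if $E$ is spanned by functions supported on intervals that cover no point more than $n$ times. We call $E$ *pointwise closed* if it contains every $f\in B$ that agrees on each finite set with some member of $E$. Finite-dimensional subspaces have this property, as do subspaces defined by finitely supported functionals.

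The general estimate $\lambda(E)\le\sqrt{\dim E}$ of Kadec and Snobar [10] makes no use of locality. The classical estimates that do use it, through quasi-interpolants [4] or inverses of band matrices [6], need a well-conditioned local basis. For splines of order $k$ and $w=1$, they give bounds exponential in $k$; see [17]. In the same setting Shadrin [19] bounded the orthogonal projection independently of the knots. Lebair and Shen [13] proved a related Lipschitz estimate for least squares splines with a nonnegative derivative, under regularity assumptions on the knots and data points. A weight, however, can destroy the conditioning of a basis. The closest result we know that allows arbitrary weights concerns edge differences on graphs of bounded pathwidth, and follows from the work of Lee and Sidiropoulos [14]. Exact best approximation by splines generally has no continuous selection [15]. For the theory of $\varepsilon$-selections see the survey [1].

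In Section 2 we prove that $\lambda(E)\le2\ell(E)$ for pointwise closed $E$, and that this is sharp within a factor of two. In Section 3 we construct $\varepsilon$-selections for these spaces with a Lipschitz constant depending only on $\ell(E)$ and $\varepsilon$. Section 4 contains examples and shows that bounded pathwidth is the exact condition for such results on graphs. It also shows that $\varepsilon>0$ is necessary. In Section 5 we treat convex cones and other convex sets. There our bound depends on the number of points, and we do not know whether this dependence can be removed.

## 2. PROJECTIONS AND DUALITY

In this section we estimate $\lambda(E)$. The characteristic function of a set $A$ is denoted by $\chi_A$.

**PROPOSITION 2.1.** (a) *The local dimension is unchanged when $E$ is multiplied by a positive function. It does not increase when $E$ is restricted to a subset of $S$.*

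(b) *If $E$ is spanned by functions supported on intervals $I_j$, and no point lies in more than $n$ of the $I_j$, then $\ell(E)\le n$.*

(c) *If $E$ is the common kernel of functionals $x_j^*$ supported on finite subsets of intervals $I_j$, and no point lies in more than $m$ of the $I_j$, then $\ell(E)\le m+1$.*

*Proof.* The first assertion of (a) is clear. If $s\in F\subset S$, restriction maps $E_s^\pm$ into $(E|_F)_s^\pm$, which gives the second. In (b), a spanning function with $s\notin I_j$ belongs to $E_s^-$ or $E_s^+$.

For (c), suppose that $g\in E$ satisfies $g(s)=0$ and $x_j^*(g\chi_{\{t<s\}})=0$ whenever $s\in I_j$. These are at most $m+1$ linear conditions. They imply $g\chi_{\{t<s\}}\in E$, and hence $g\in E_s^-+E_s^+$. This completes the proof.

By (a), we may assume that $w=1$ in the proofs of this section and the next.

Let $S$ be finite and let $\mu$ be a positive probability vector on $S$. Denote by $P_\mu$ the orthogonal projection onto $E$ in $L_2(\mu)$, and put
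$$r_s(\mu)=\sum_t|P_\mu(s,t)|.$$
The uniform norm of $P_\mu$ is $\max_s r_s(\mu)$. It is known that projection constants can be bounded through the averages $\sum_s\mu(s)r_s(\mu)$; see [12], and [9, 18, 21] for electrical flows. The next lemma bounds these averages. It is a nonstationary counterpart of the estimate of an impulse response by its Hankel singular values [5].

**LEMMA 2.1.** *If $S$ is finite and $\ell(E)\le n$, then $\sum_s\mu(s)r_s(\mu)\le2n$ for every positive probability vector $\mu$.*

*Proof.* Divide $[0,1)$ into consecutive intervals $\Delta_s$ of lengths $\mu(s)$, in the order of $S$. Regard functions on $S$ as step functions, extended by zero outside $[0,1)$. The kernel
$$k(x,y)=\sum_i e_i(x)e_i(y)$$
is the same for every orthonormal basis $(e_i)$ of $E$. For $x\in\Delta_s$ and $y\in\Delta_t$ we have $P_\mu(s,t)=k(x,y)\mu(t)$. Thus the sum to be estimated is $\iint|k|$.

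Fix $c\in\Delta_s$. Choose the orthonormal basis so that it diagonalizes the form $\int_0^c gh$, and let $a_i=\int_0^c e_i^2$ be the eigenvalues. The space $E_s^-$ lies in the eigenspace for $1$, and $E_s^+$ lies in the eigenspace for $0$. Hence at most $n$ of the $a_i$ lie in $(0,1)$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty|k(c-u,c+u)|\,du\le\sum_i\sqrt{a_i(1-a_i)}\le\frac n2 .$$
The kernel is symmetric, and the substitution $x=c-u$, $y=c+u$ has Jacobian $2$. Therefore
$$\iint|k|=4\int_0^1\!\!\int_0^\infty|k(c-u,c+u)|\,du\,dc\le2n .$$
This completes the proof.

**THEOREM 2.1** (Projections onto spaces of finite local dimension). *Let $S$ be totally ordered, let $w$ be any weight, and let $E\subset B$ be a pointwise closed subspace with $\ell(E)\le n$. Then there is a linear projection $P$ of $B$ onto $E$ with $\|P\|\le2n$. If $S$ is finite and $\delta>0$, some weighted least squares projection onto $E$ has norm less than $2n+\delta$.*

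*Proof.* First let $S$ have $N$ points, and put $\eta=\delta/N$. By Lemma 2.1,
$$Z(\mu)=\sum_s\bigl(\mu(s)r_s(\mu)+\eta\bigr)\le2n+\delta .$$
Consider the probability vectors with all entries at least $\eta/(2n+\delta)$. They form a nonempty compact convex set, which is mapped continuously into itself by
$$\mu\longmapsto\bigl((\mu(s)r_s(\mu)+\eta)/Z(\mu)\bigr)_{s\in S}.$$
Brouwer's theorem gives a fixed point. At this point $r_s(\mu)<Z(\mu)$ for every $s$, so $\|P_\mu\|<2n+\delta$. Letting $\delta\to0$ along a suitable sequence gives a projection of norm at most $2n$.

For general $S$, choose such a projection $P_F$ onto $E|_F$ for each finite $F\subset S$. Take an ultrafilter on the finite subsets that contains all the families $\{F:F\supset F_0\}$, and put
$$(Pf)(s)=\lim_F\,P_F(f|_F)(s).\tag{2.1}$$
Then $P$ is linear, fixes $E$, and has norm at most $2n$. Also $(Pf)|_{F_0}\in E|_{F_0}$ for every finite $F_0$, so $Pf\in E$. This completes the proof.

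**COROLLARY.** *Under the hypotheses of Theorem 2.1, there are functionals $x_s^*$, one for each $s\in S$, that vanish on $E$ and satisfy*
$$\frac{d(f,E)}{2n+1}\le\sup\Bigl\{\frac{|x_s^*(f)|}{\|x_s^*\|}:x_s^*\ne0\Bigr\}\le d(f,E),\qquad f\in B\setminus E .$$

Indeed, take $x_s^*(f)=w(s)(f-Pf)(s)$. Thus $E$ has a defining system for which the two ends of the duality inequality [20, (1.1)] differ by a factor of at most $2n+1$.

Our lower bound uses averaging over a group [16]. A similar space of Haar functions occurs for diamond graphs in [7].

**THEOREM 2.2** (Sharpness). *Let $h\ge0$ and $b\ge2$ be integers, and let $w=1$. On an ordered set of $b^h$ points there is a subspace $E_{h,b}$ with*
$$\ell(E_{h,b})\le h+1,\qquad\lambda(E_{h,b})\ge(h+1)(1-1/b)^2 .$$
*Consequently, $2n$ in Theorem 2.1 cannot be replaced by a number less than $n$.*

*Proof.* Order $S=\{1,\dots,b\}^h$ lexicographically. A *cell of level $j$* is obtained by fixing the first $j$ coordinates. Let $Q_j$ average over these cells, and put $Q_{-1}=0$. The ranges $W_j$ of $Q_j-Q_{j-1}$ are mutually orthogonal. Define $E_{h,b}=W_h\oplus W_{h-2}\oplus\cdots$. Its orthogonal projection is
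$$Q=\sum_{j=0}^h(-1)^{h-j}Q_j .$$
The space $W_0$ consists of the constants. For $j\ge1$, $W_j$ is spanned by the differences of characteristic functions of adjacent cells of level $j$ within one cell of level $j-1$. Their supports are intervals covering each point at most twice. Proposition 2.1(b) gives $\ell(E_{h,b})\le h+1$ for either parity of $h$.

Average any projection onto $E_{h,b}$ over the permutations of $S$ that map cells to cells. The result is a projection onto the same space, of no greater norm. Its $(s,t)$ entry depends only on the length of the common initial segment of $s$ and $t$. It is therefore symmetric, and so equals $Q$.

Fix $s$. At least $b^{h-j}(1-1/b)$ points $t$ have a common initial segment with $s$ of length exactly $j$. For each of them,
$$|Q(s,t)|=\Bigl|\sum_{i\le j}(-1)^ib^{i-h}\Bigr|\ge b^{j-h}(1-1/b).$$
Summing over $0\le j\le h$ gives the estimate. For the last assertion, take $h=n-1$ and let $b\to\infty$. This completes the proof.

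## 3. LIPSCHITZIAN SELECTIONS FROM SUBSPACES

The projection of Theorem 2.1 approximates within a factor $2n+1$ of the best. We now reduce this factor to $1+\varepsilon$ by a nonlinear construction.

**THEOREM 3.1** (Lipschitzian selections for spaces of finite local dimension). *For each $n$ and $\varepsilon>0$ there is a constant $c(n,\varepsilon)$ with the following property. Let $S$ be totally ordered, let $w$ be any weight, and let $E\subset B$ be a pointwise closed subspace with $\ell(E)\le n$. Then $E$ has an $\varepsilon$-selection $T$ satisfying*
$$\|Tf-Tg\|\le c(n,\varepsilon)\|f-g\|,\qquad f,g\in B .$$

We first introduce some terminology and prove four lemmas. Until the last paragraph of the proof, $S$ is finite and $w=1$.

For $L\ge1$, a map $\sigma:B\to B$ is an *$L$-section for $E$* if
$$\sigma e-e\in E,\qquad\|\sigma e-\sigma e'\|\le L\,d(e-e',E),\qquad e,e'\in B .$$
Thus a section chooses a representative of each coset of $E$. Given $\phi\in B^*$, we call $\sigma$ *$(\phi,\varepsilon)$-good at $e$* if
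$$\|\sigma e\|\le1+\varepsilon,\qquad\phi(\sigma e-e)\ge0 .$$
It is *$(\phi,\varepsilon)$-good* if this holds whenever $\|e\|\le1$. We say that $E$ has *property $(L,\varepsilon)$* if it has a $(\phi,\varepsilon)$-good $L$-section for every $\phi$. Only $\phi=0$ is needed in the end, but the other functionals allow an induction to pass to subspaces.

Goodness depends only on $\phi|_E$, up to a positive factor. By the Hahn–Banach theorem, we may therefore assume that $\phi$ is *normalized*. This means that either $\|\phi\|=1=\phi(u_\phi)$ for a unit vector $u_\phi\in E$, or $\phi=0$, in which case we put $u_\phi=0$. For normalized $\phi$ and $\gamma\ge0$,
$$\|\sigma e\|\le1+\varepsilon,\ \ \phi(\sigma e-e)\ge-\gamma\quad\Longrightarrow\quad\sigma+\gamma u_\phi\text{ is }(\phi,\varepsilon+\gamma)\text{-good at }e.\tag{3.1}$$

We also use the following consequence of Auerbach's lemma. If $E_0\subset E_1$ and $\dim E_1/E_0=m$, there are unit vectors $u_i\in E_1$ and unit functionals $\xi_i$ vanishing on $E_0$ such that
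$$g-\sum_{i=1}^m\xi_i(g)u_i\in E_0,\qquad g\in E_1 .\tag{3.2}$$

In the next three lemmas, $\varepsilon\ge0$, $\delta>0$, and $\varepsilon+\delta\le1$.

**LEMMA 3.1.** *Let $\sigma_1,\dots,\sigma_k$ be $L$-sections for $E$. Suppose that at each point of the unit ball at least one of them is $(\phi,\varepsilon)$-good. Then $E$ has a $(\phi,\varepsilon+\delta)$-good $L'$-section, where $L'$ depends only on $k$, $L$, and $\delta$.*

*Proof.* Normalize $\phi$, and discard any section that is good nowhere in the unit ball. The remaining sections have norm at most $2+2L$ on that ball. Put $a=4+4L$. Replace $\sigma_i-\sigma_1$ by its radial retraction onto the ball of radius $a$. This changes nothing on the unit ball. Since radial retraction is $2$-Lipschitzian, we obtain $5L$-sections with $\|\sigma_i e-\sigma_1e\|\le a$ for all $e$.

Let $\gamma=\delta/2$, and define the following functions of $e$:
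$$\begin{aligned}
\tau_i&=\min\{1,(\|\sigma_ie\|-1-\varepsilon)_+/\gamma\},\\
q_i&=\phi(\sigma_ie-\sigma_1e)-(2a+1)\tau_i,\\
\omega_i&=(q_i-\max_jq_j+\gamma)_+ .
\end{aligned}$$
They are bounded and Lipschitzian for the seminorm $d(\cdot,E)$, with bounds depending only on $L$ and $\delta$. Moreover, $\sum_i\omega_i\ge\gamma$. Hence
$$\sigma=\sigma_1+\sum_i\omega_i(\sigma_i-\sigma_1)\Big/\sum_i\omega_i$$
is an $L'$-section.

Let $\|e\|\le1$ and let $\sigma_j$ be good at $e$. Then $\tau_j=0$ and $q_j\ge-a$. If $\omega_i>0$, then $q_i>q_j-\gamma$. This forces $\tau_i<1$ and $\phi(\sigma_ie)\ge\phi(\sigma_je)-\gamma$. Consequently $\|\sigma e\|\le1+\varepsilon+\gamma$ and $\phi(\sigma e-e)\ge-\gamma$. An application of (3.1) completes the proof.

**LEMMA 3.2.** *Let $E_0\subset E$ have codimension at most one. If $E_0$ has a $(\phi,\varepsilon)$-good $L$-section, then $E$ has a $(\phi,\varepsilon+\delta)$-good $L'$-section, where $L'$ depends only on $L$ and $\delta$.*

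*Proof.* Assume $E_0\ne E$, and normalize $\phi$ with respect to $E$. Let $\sigma$ be the given section, and take $u,\xi$ from (3.2). Put $\gamma=\delta/4$. For $a$ in a finite $(\gamma/L)$-net of $[-1,1]$, define
$$\sigma_ae=\sigma\bigl(e-\xi(e)u+au\bigr)+\gamma u_\phi .$$
The operator $e\mapsto e-\xi(e)u$ has norm at most $2$ and maps $E$ into $E_0$. Thus each $\sigma_a$ is a $2L$-section for $E$.

If $\|e\|\le1$, choose $a$ with $|a-\xi(e)|\le\gamma/L$. The first term of $\sigma_ae$ is then within $\gamma$ of $\sigma e$. By (3.1), $\sigma_a$ is $(\phi,\varepsilon+2\gamma)$-good at $e$. Lemma 3.1, with $\delta/2$ in place of $\delta$, completes the proof.

**LEMMA 3.3.** *Suppose that $E'$ has property $(L,\varepsilon)$ and that $E\subset E'$ has codimension at most $m$. Then $E$ has property $(L',\varepsilon+\delta)$, where $L'$ depends only on $L$, $m$, and $\delta$.*

*Proof.* Fix $\phi$ and put $E_0=E\cap\ker\phi$. It suffices to construct a $(0,\varepsilon+\delta/2)$-good section for $E_0$. Such a section is also $(\phi,\varepsilon+\delta/2)$-good, and Lemma 3.2 then applies.

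We may assume that $Y=E'/E_0$ is nonzero. Its dimension is at most $m+1$. Put $\gamma=\delta/(24(m+1))$, and choose a $\gamma$-net $\psi_1,\dots,\psi_p$ of the unit sphere of $Y^*$, with $p$ bounded in terms of $m$ and $\gamma$. Regard $\psi_i$ as a functional on $E'$ and extend it to $B$. Let $\sigma_i$ be a $(\psi_i,\varepsilon)$-good $L$-section for $E'$.

For $\|e\|\le1$, let $y_i$ be the class of $\sigma_ie-e$ in $Y$. Then $\|y_i\|\le3$ and $\psi_i(y_i)\ge0$. Hence $\max_i\psi(y_i)\ge-3\gamma$ for every unit $\psi\in Y^*$. By separation, the convex hull of the $y_i$ contains a point of norm at most $3\gamma$.

Let $\alpha$ run through a fixed finite $\gamma$-net, in the $\ell_1$ norm, of the probability vectors of length $p$. Put $\tau_\alpha=\sum_i\alpha_i\sigma_i$. For every $e$ in the unit ball there is then an $\alpha$ with
$$d(\tau_\alpha e-e,E_0)\le6\gamma .\tag{3.3}$$
Let $R=\sum_i\xi_i(\cdot)u_i$ be given by (3.2) for $E_0\subset E'$. It satisfies $\|Rz\|\le(m+1)d(z,E_0)$ for all $z\in B$. The maps
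$$e\longmapsto\tau_\alpha e-R(\tau_\alpha e-e)$$
are therefore $((m+2)L+m+1)$-sections for $E_0$. By (3.3), at each point of the unit ball one of them has norm at most $1+\varepsilon+\delta/4$. Lemma 3.1, with $\phi=0$ and with $\delta/4$ in place of $\delta$, completes the proof.

For an initial segment $A$ of $S$, define
$$E^A=\{g\in E:g\chi_A\in E\},\qquad\rho(E)=\max_A\dim E/E^A .$$
Taking $s=\max A$ in (1.1) shows that $\rho(E)\le\ell(E)$. Restriction to an interval does not increase $\rho$. A count of dimensions also gives
$$\dim\bigl(E|_A\oplus E|_{S\setminus A}\bigr)/E=\dim E/E^A\le\rho(E).\tag{3.4}$$

Fix $M\ge10$. For a nonempty interval $I$, let $\|g\|_I=\max_I|g|$. Let $V^-$ consist of the members of $E$ vanishing to the right of $I$, and let $V^+$ consist of those vanishing to its left. We call $I$ *separating* if every $g\in E$ with $\|g\|_I\le1$ can be written as
$$g=g^-+g^+,\qquad g^\pm\in V^\pm,\qquad\|g^-\|_I\le M .$$
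The next lemma says that members of $E$ can be cut off across a separating interval, whereas on any other interval the order of $E$ can be reduced.

**LEMMA 3.4.** *Let $\rho(E)\le n$, where $n\ge1$.*

(a) *If $I$ is separating, there is a linear map $G_I:E|_I\to\mathbb R^I$ of norm at most $nM$ with the following property. For every $g\in E$, the function $H_Ig$ that equals $g$ to the left of $I$, equals $G_I(g|_I)$ on $I$, and vanishes to the right of $I$ belongs to $E$.*

(b) *If $I$ is not separating, there are a subspace $E_0\subset E|_I$ of codimension at most one and a linear operator $U$ on $\mathbb R^I$ such that*
$$\|U-\mathrm{id}\|\le2/M,\qquad\rho(UE_0)\le n-1 .$$

*Proof.* (a) Let $A$ be the set of points to the left of $I$. If $z\in E$ vanishes on $I$, apply the definition to $tz$, divide by $t$, and let $t\to\infty$. This shows that $z\chi_A\in E$.

Restriction to $I$ maps $E^A$ into $V^+|_I$, so $V^+|_I$ has codimension at most $n$ in $E|_I$. Apply (3.2) to this pair and extend the $u_i$ to members of $E$. Every $g\in E$ then has the form
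$$g=\sum_i\xi_i(g|_I)u_i+v+z,\qquad v\in V^+,\quad z\in E,\quad z|_I=0 .$$
Since $\|u_i\|_I=1$, we have $u_i=u_i^-+u_i^+$ as in the definition. Put $G_I=\sum_i\xi_i(\cdot)\,u_i^-|_I$. Then
$$H_Ig=\sum_i\xi_i(g|_I)u_i^-+z\chi_A\in E .$$

(b) Some $v\in E$ with $\|v\|_I\le1$ lies outside the symmetric polyhedron
$$\{g\in V^-:\|g\|_I\le M\}+V^+ .$$
By separation, there is a functional $y$ on $E$ such that $y(v)=1$, $y=0$ on $V^+$, and $|y(g)|\le\|g\|_I/M$ on $V^-$. The Hahn–Banach theorem gives numbers $a_t$, $t\in I$, with $\sum_t|a_t|\le1/M$ and
$$y(g)+\sum_{t\in I}a_tg(t)=0,\qquad g\in V^- .$$
For $s\in I$, put $A_s=\{t\in S:t\le s\}$ and
$$y_s(g)=y(g)+\sum_{t\in I\cap A_s}a_tg(t).$$
Then $y_s(v)\ge1/2$. If $g\in E^{A_s}$, we have $g\chi_{A_s}\in V^-$ and $g-g\chi_{A_s}\in V^+$. It follows that
$$y(g)=y(g\chi_{A_s}),\qquad y_s(g)=0,\qquad g\in E^{A_s}.\tag{3.5}$$

For $g\in E$, $h\in\mathbb R^I$, and $s\in I$, define
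$$(\Phi g)(s)=g(s)-\frac{y_s(g)}{y_s(v)}v(s),\qquad(Uh)(s)=h(s)-\frac{v(s)}{y_s(v)}\sum_{t\in I\cap A_s}a_th(t).$$
Clearly $\|U-\mathrm{id}\|\le2/M$. Put $E_0=(\ker y)|_I$. Since $\Phi v=0$ and $\Phi g=U(g|_I)$ on $\ker y$, we have $UE_0=\Phi E$.

Fix $s\in I$ and $g\in E^{A_s}$. By (3.5), for $t\in I$ the number $y_t(g\chi_{A_s})$ equals $y_t(g)$ if $t\le s$, and equals zero if $t>s$. Hence
$$\Phi(g\chi_{A_s})=(\Phi g)\chi_{A_s\cap I}.$$
Thus $\Phi$ maps $E^{A_s}+\mathbb Rv$ into $(\Phi E)^{A_s\cap I}$. Also $v\notin E^{A_s}$ by (3.5), so $E^{A_s}+\mathbb Rv$ has codimension at most $n-1$ in $E$. This completes the proof.

*Proof of Theorem 3.1.* We may assume $\varepsilon\le1$. We show by induction on $n$ that, for every such $\varepsilon$, all spaces with $\rho(E)\le n$ have property $(L,\varepsilon)$ with $L=L(n,\varepsilon)$.

Property $(L,\varepsilon)$ is preserved by direct sums over disjoint sets. On a single point, the zero space has property $(1,0)$, with the identity as section. So does $\mathbb R$, with a constant section $\pm1$. A space with $\rho(E)=0$ is a direct sum of these, which settles $n=0$.

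Let $n\ge1$, and put
$$\delta=\varepsilon/5,\qquad M=10/\delta,\qquad\beta=2+4nM,\qquad k=\lceil(2\beta+1)/\delta\rceil .$$
The constants $L_0,L_1,L_2$ below depend only on $n$ and $\varepsilon$.

*Step 1: intervals that do not separate.* Take $E_0$ and $U$ from Lemma 3.4(b). By induction, $UE_0$ has property $(L_0,\delta)$. The operator $U_1=U/(1+2/M)$ satisfies $\|U_1\|\le1$ and $\|U_1^{-1}\|\le1+5/M$.

If $\sigma$ is a $(\phi U_1^{-1},\delta)$-good $L_0$-section for $UE_0$, then $U_1^{-1}\sigma U_1$ is a $(\phi,2\delta)$-good $2L_0$-section for $E_0$. By Lemma 3.2, $E|_I$ has property $(L_1,3\delta)$ whenever $I$ is not separating.

*Step 2: unions of boundedly many intervals.* An interval containing the last point of $S$ is separating. We may therefore partition $S$, from left to right, into intervals $I_1,\dots,I_p$, each the shortest separating interval with its left endpoint. Removing the last point of $I_j$ leaves an interval that is empty or not separating.

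A union $J$ of at most $k+1$ consecutive $I_j$ thus splits into at most $2(k+1)$ intervals, each a single point or not separating. The direct sum of the restrictions of $E$ to these intervals has property $(L_1,3\delta)$. By repeated use of (3.4), $E|_J$ has codimension at most $2(k+1)n$ in this sum. By Lemma 3.3, $E|_J$ has property $(L_2,4\delta)$.

*Step 3: joining the sections.* Let $\phi(e)=\sum_s\phi_se(s)$ be normalized, so that $\sum_s|\phi_s|\le1$. Put $I_j=\emptyset$ for $j\notin\{1,\dots,p\}$. Fix a residue $r$ modulo $k$, and call the nonempty $I_j$ with $j\equiv r$ *junctions*. List the nonempty sets $I_j\cup\dots\cup I_{j+k}$, $j\equiv r$, in order as $J_1,\dots,J_q$. Consecutive members of this list meet in a junction. A point outside the junctions belongs to exactly one member.

Let $\phi_i$ be the part of $\phi$ supported on $J_i$ outside the junctions. Choose a $(\phi_i,4\delta)$-good $L_2$-section $\sigma_i$ for $E|_{J_i}$, and write $z_i=\sigma_i(e|_{J_i})$. Define $\sigma^re$ to be $z_i$ on $J_i$ outside the junctions. On the junction $I=J_i\cap J_{i+1}$, define it to be
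$$z_{i+1}|_I+G_I(z_i|_I-z_{i+1}|_I).$$
Choose $g_i\in E$ agreeing with $z_i-e$ on $J_i$. Then
$$\sigma^re-e=g_q+\sum_{i<q}H_{J_i\cap J_{i+1}}(g_i-g_{i+1})\in E .$$
Restriction does not increase the distance from $E$. Hence $\sigma^r$ is a $(1+2nM)L_2$-section for $E$.

Let $\|e\|\le1$. Then $|\sigma^re|\le1+4\delta$ outside the junctions, and $|\sigma^re|\le\beta$ on them. By the choice of the $\sigma_i$,
$$\phi(\sigma^re-e)\ge-(\beta+1)\sum_{s\text{ in a junction}}|\phi_s| .$$
Each point lies in a junction for exactly one residue. The average $\sigma$ of the $k$ sections $\sigma^r$ therefore satisfies
$$\|\sigma e\|\le1+4\delta+\beta/k,\qquad\phi(\sigma e-e)\ge-(\beta+1)/k .$$
By (3.1) and the choice of $k$, a translate of $\sigma$ is $(\phi,5\delta)$-good. The induction is finished.

*Step 4: the selection.* Take a $(0,\varepsilon)$-good $L$-section $\sigma$. It is constant on cosets, so $\|\sigma e\|\le1+\varepsilon$ whenever $d(e,E)\le1$. Put $Tf=f$ on $E$, and
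$$Tf=f-d\,\sigma(f/d)\qquad\text{if }d=d(f,E)>0 .$$
This is an $\varepsilon$-selection. If $0<d'=d(f',E)\le d$, then
$$\|d\,\sigma(f/d)-d'\sigma(f'/d')\|\le2(d-d')+L\,d\bigl((d'/d)f-f',E\bigr)\le(2+2L)\|f-f'\| .$$
If $d'=0$, we use instead $\|f-Tf\|\le2d\le2\|f-f'\|$. Thus $T$ has Lipschitz constant at most $3+2L$.

For infinite $S$, take these selections on all finite subsets $F$ and pass to the limit as in (2.1). Since $d(f|_F,E|_F)\le d(f,E)$, the limit exists and satisfies both estimates. Its values lie in $E$ because $E$ is pointwise closed. This completes the proof.

## 4. APPROXIMATION PROBLEMS

We now apply Theorems 2.1 and 3.1 and examine the need for their hypotheses.

**EXAMPLE 4.1** (Splines). Let $E$ be the splines of order $k$ on a compact interval, with any finite knot sequence, and let $w$ be any bounded weight. The B-splines give $\ell(E)\le k$. Hence $\lambda(E)\le2k$, and $E$ has an $\varepsilon$-selection with Lipschitz constant $c(k,\varepsilon)$. The same holds for any generalized spline space spanned by finitely many bounded functions with this pattern of supports. Neither smoothness nor total positivity is used. We make no assertion about the orthogonal projection for Lebesgue measure studied in [19].

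**EXAMPLE 4.2** (Two-sided constraints). Let $S$ be finite, and let the $x_j^*$ be finitely many functionals as in Proposition 2.1(c). Put
$$K=\{g:|x_j^*(g)-a_j|\le b_j\text{ for all }j\},\qquad b_j>0 .$$
Fix $r>0$. Insert a new point $j$ just after the last point of $I_j$. Give it weight $1/b_j$, and give the old points weight $w/r$. By Proposition 2.1(c), the space of all $(g,(x_j^*(g))_j)$ has local dimension at most $m+1$.

Apply Theorem 3.1 to the data $(f,(a_j)_j)$. We obtain a map $f\mapsto g$, with Lipschitz constant $c(m+1,\varepsilon)$, such that $d(f,K)\le r$ implies
$$\|f-g\|\le(1+\varepsilon)r,\qquad|x_j^*(g)-a_j|\le(1+\varepsilon)b_j\quad\text{for all }j .$$
Thus inequality constraints, such as bounds on divided differences, admit constants independent of $|S|$ if they may be slightly relaxed.

**EXAMPLE 4.3** (Equations on a graph). Let $G$ be a finite graph with vertex set $S$. A *$G$-space* is the common kernel of functionals $x_s^*$, $s\in S$, where $x_s^*$ involves only the values at $s$ and its neighbors. Let $\Lambda(G)$ be the supremum of $\lambda(E)$ over all $G$-spaces and all weights.

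By [11], the pathwidth of $G$ is the least $k$ for which $S$ can be ordered so that every initial segment has at most $k$ vertices with a neighbor outside it. We also use the following theorem of [3]: a graph of pathwidth at least $p-1$ contains every forest on $p$ vertices as a minor.

**THEOREM 4.1** (Characterization by pathwidth). *If a finite graph $G$ has pathwidth $k\ge1$, then*
$$\tfrac14(\log_2k-3)\le\Lambda(G)\le4k+2 .$$
*For any class of finite graphs and any $\varepsilon>0$, the following are equivalent.*

(a) *The pathwidths of the graphs are bounded.*

(b) *The numbers $\Lambda(G)$ are bounded.*

(c) *All $G$-spaces for graphs in the class, with all weights, have $\varepsilon$-selections with a common Lipschitz constant.*

*Proof.* Order $S$ as above, and let $E$ be a $G$-space. Fix $s$, put $A=\{t<s\}$, and let $\partial A$ be the set of vertices of $A$ with a neighbor outside $A$. Suppose that $g\in E$ satisfies
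$$g(s)=0,\qquad g(t)=x_t^*(g\chi_A)=0\quad(t\in\partial A).$$
Then $g\chi_A\in E$, and so $g\in E_s^-+E_s^+$. Hence $\ell(E)\le2k+1$. The upper bound, and the implications from (a) to (b) and (c), follow from Theorems 2.1 and 3.1. Lindenstrauss's theorem shows that (c) implies (b). It remains to prove the lower bound, which shows that (b) implies (a).

We may assume $k\ge4$. Let $h$ be the largest even integer with $2^{h+2}\le k$. Identify $\{1,2\}^h$ with the leaves of the binary tree of height $h$, whose root has level $0$. For a function $f$ on the leaves, let $\tilde f(v)$ be its mean over the leaves below $v$. The functions $\tilde f$ with $f\in E_{h,2}$ are exactly the solutions of
$$\begin{aligned}
g(v)&=g(v')=g(v'')&&\text{if $v$ has even level},\\
g(v)&=\tfrac12\bigl(g(v')+g(v'')\bigr)&&\text{if $v$ has odd level},
\end{aligned}\tag{4.1}$$
where $v'$ and $v''$ are the children of $v$.

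Subdividing every edge once gives a tree with $2^{h+2}-3$ vertices. By [3] it is a minor of $G$. Since its degrees are at most three, $G$ contains a subdivision of it as a subgraph. Thus an edge from $v$ to a child $v'$ is represented by a path $v=u_0,u_1,\dots,u_r,u_{r+1}=v'$ with $r\ge1$. We assign equations as follows.

- If $v$ has odd level, assign $g(u_i)=g(u_{i+1})$ to $u_i$ for $1\le i\le r$. Assign to $v$ the equation saying that $g(v)$ is the mean of the values at its two descending neighbors.
- If $v$ has even level, assign $g(u_i)=g(u_{i-1})$ to $u_i$ for $1\le i<r$. Assign $g(u_{r-1})=g(u_{r+1})$ to $u_r$.

All other functionals are zero. These equations define a $G$-space $E$ whose members satisfy (4.1).

Take $w=1$. Extend $\tilde f$ to a function $\iota f$ on $S$ by giving it the value $\tilde f(v')$ inside the path leading to $v'$, and the value zero off the tree. Then $\iota$ has norm one and maps $E_{h,2}$ into $E$. Restriction $R$ to the leaves maps $E$ into $E_{h,2}$, and $R\iota$ is the identity. If $P$ projects onto $E$, then $RP\iota$ projects onto $E_{h,2}$. By Theorem 2.2,
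$$\|P\|\ge(h+1)/4\ge(\log_2k-3)/4 .$$
This completes the proof.

**EXAMPLE 4.4** (Exact best approximation). Let $S=\{1,2,3\}$ and $w=(1,M,1)$, where $M\ge1$. Let $K$ be either the constants or the nondecreasing functions. For $0\le a\le1/M$, put $f_a=(1+a,0,-1+a)$. Then $d(f_a,K)=1$ and $\|f_a-f_0\|=a$. Every $g\in K$ with $\|f_a-g\|\le1+\varepsilon$ satisfies $|g(2)-a|\le\varepsilon$.

Taking $a=1/M$, we see that every $\varepsilon$-selection has Lipschitz constant at least $M(1-2\varepsilon M)$. Thus Theorem 3.1 fails for $\varepsilon=0$, even when $n=1$. The choice $M=1/(4\varepsilon)$ gives $c(1,\varepsilon)\ge1/(8\varepsilon)$ for $\varepsilon\le1/4$. The example also shows that the constant $2$ stated for exact selections in [20, Proposition 5.1] does not hold for all nonconstant weights.

## 5. EXTENSION TO CONVEX CONES AND CONVEX SETS

In this section $S$ is finite. Let $\mathcal A$ be a family of subsets of $S$, let $C_A\subset\mathbb R^A$ be closed and convex for $A\in\mathcal A$, and suppose that
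$$K=\{g\in B:g|_A\in C_A\text{ for all }A\in\mathcal A\}\tag{5.1}$$
is nonempty. We say that $\mathcal A$ has *depth at most $D$* if there is a rooted forest on $S$ such that every path from a root to a leaf has at most $D$ vertices, and every $A\in\mathcal A$ lies on one such path.

We choose the values of an approximation at random, one at a time, and take the mean. The effects of a perturbation then accumulate like a square root, as they do in the composition of private mechanisms [8]. The letter $C$ denotes absolute constants.

**THEOREM 5.1** (Lipschitzian selections for convex $K$). *Let $K$ be given by (5.1), where $S$ is finite and $\mathcal A$ has depth at most $D$. For every weight and every $0<\varepsilon\le1$, $K$ has an $\varepsilon$-selection with Lipschitz constant at most $CD^{3/2}/\varepsilon$.*

*Proof.* Multiplying by $w$, we may assume $w=1$. Put $Tf=f$ on $K$. For $d=d(f,K)>0$, let $\theta=\varepsilon/D$ and
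$$K_j(f)=\{g\in K:\|g-f\|\le(1+j\theta)d\},\qquad0\le j\le D .$$
For a compact interval $I$, let $\nu_I$ be the image of the measure $2\sin^2(\pi u)\,du$ under the nondecreasing affine map of $[0,1]$ onto $I$.

Construct a random function $X$ from the roots downward. Suppose that $s$ has $j-1$ ancestors, and that the values $x$ chosen on them agree with some member of $K_{j-1}(f)$. Then
$$I_s(f,x)=\{g(s):g\in K_j(f),\ g=x\text{ on the ancestors of }s\}$$
is a nonempty compact interval. Its endpoints are semicontinuous, and hence measurable, in $x$. Choose $X(s)$ according to $\nu_{I_s(f,x)}$, using fresh randomness.

On every path from a root to a leaf, $X$ agrees with a member of $K_D(f)$. Hence $X\in K_D(f)$. Since this set is compact and convex, the expectation $Tf=\mathbb EX$ defines an $\varepsilon$-selection.

Now let $\eta=\|f-f'\|\le\theta d/12$, and put $\kappa=6\eta/(\theta d)\le1/2$. Let $r_j$ and $r_j'$ be the radii defining $K_j(f)$ and $K_j(f')$. They differ by at most $2\eta$. If $h\in K_{j-1}(f)$ agrees with $x$, then
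$$\|h-f\|\le r_j-\theta d/2,\qquad\|h-f'\|\le r_j'-\theta d/2 .$$
Each $g\in K_j(f)$ satisfies $\|g-f'\|\le r_j'+3\eta$. Therefore $(1-\kappa)g+\kappa h\in K_j(f')$. The same argument applies with $f$ and $f'$ interchanged. For $I=I_s(f,x)$ and $I'=I_s(f',x)$, we obtain $h(s)\in I\cap I'$ and
$$(1-\kappa)I+\kappa h(s)\subset I',\qquad(1-\kappa)I'+\kappa h(s)\subset I .$$
Thus either both intervals are the same point, or their lengths differ by at most a factor of two and their corresponding endpoints differ by at most $2\kappa|I|$.

Write $\alpha(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}$ for the Hellinger affinity. In the nondegenerate case, rescale so that $I=[0,1]$. For intervals of length between $1/2$ and $2$, the square root of the density, extended by zero, is uniformly Lipschitzian in the endpoints. The two square roots therefore differ by at most $C\kappa$ in $L_2$. In both cases,
$$\alpha(\nu_I,\nu_{I'})\ge1-C\kappa^2 .\tag{5.2}$$

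Fix a vertex $s$. Let $\pi_j$ and $\pi_j'$ be the joint laws, for $f$ and $f'$, of the first $j$ values on the path from its root to $s$. The affinity $\alpha(\pi_j,\pi_j')$ is the integral of the conditional affinities against $\sqrt{d\pi_{j-1}\,d\pi_{j-1}'}$. By (5.2), the laws $\pi,\pi'$ on the whole path satisfy $\alpha(\pi,\pi')\ge1-CD\kappa^2$. Hence
$$\int|d\pi-d\pi'|\le2\sqrt{2(1-\alpha(\pi,\pi'))}\le C\sqrt D\,\kappa .$$
Under both laws the value at $s$ is within $3d$ of $f(s)$. Consequently
$$|Tf(s)-Tf'(s)|\le Cd\sqrt D\,\kappa\le CD^{3/2}\eta/\varepsilon .$$

If $f\in K$, then directly $\|Tf'-Tf\|\le3\|f'-f\|$. Thus the asserted bound holds at every $f$ for all sufficiently close $f'$. Applying it along line segments gives the global bound. This completes the proof.

The exponent $3/2$ cannot be replaced by a number less than $1$. Indeed, placing each pair of siblings consecutively shows that the system (4.1) has depth at most $2h+1$. The last argument in the proof of Theorem 4.1 shows that its solution space has $\lambda\ge(h+1)/4$.

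**EXAMPLE 5.1** (Constraints on consecutive values). Let $S$ be an ordered set of $N$ points, and suppose that every $A\in\mathcal A$ lies within $m+1$ consecutive points, where $m\ge1$. Make a chain of the $m$ middle points, and attach below it the forests constructed recursively for the two remaining parts. No constraint meets both parts, so the depth is at most $m(1+\log_2N)$. For $0<\varepsilon\le1$, Theorem 5.1 gives an $\varepsilon$-selection with Lipschitz constant at most
$$C\bigl(m(1+\log_2N)\bigr)^{3/2}/\varepsilon .$$
This applies to the cone of $m$-convex functions on any $N$ real points, defined by the nonnegativity of consecutive divided differences of order $m$. It also applies to the intersections of this cone with cones of lower order and with pointwise bounds. The constant is independent of the spacing of the points and of the weight, and the constraints are satisfied exactly.

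When the constraints are linear equations, a member of $K$ vanishing at $s$ and at the $m$ preceding points belongs to $K_s^-+K_s^+$. Thus $\ell(K)\le m+1$, and Theorem 3.1 removes the dependence on $N$. Whether it can be removed for all convex constraints of this kind remains open.
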